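# On the optimality of the generalized Fenchel-Moreau theorem and dualities of convex vector functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbb R^m$ be ordered by a closed convex pointed cone $C$ with nonempty interior. The Fenchel-Moreau theorem of Tinh and Kim for functions from $\mathbb R^n$ to $\mathbb R^m$ uses conjugates that depend on $mn$ variables and are set-valued. We show that neither feature can be improved by changing the formula for the conjugate. Every conjugation that is generated by vector-valued minorants, has convex conjugates and satisfies the theorem needs at least $mn$ dual variables. A single-valued conjugation, that is, an order-reversing embedding with an adjoint between full classes of closed convex vector functions, exists if and only if $C$ is simplicial. We also extend the Artstein-Avidan-Milman characterization of the Legendre transform to finite supercoercive convex vector functions and to their smooth subclasses. An order anti-isomorphism between such classes exists only for simplicial cones, and it is then the coordinatewise Legendre transform up to a permutation and affine changes. No continuity of the transforms is assumed.

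**MSC:** 26B25; 52A41; 06A15; 90C46

**Keywords:** convex vector function; conjugate map; Fenchel-Moreau theorem; order-reversing bijection; simplicial cone

## 1 Introduction

The conjugate of a closed convex function of $n$ variables is a function of the same kind, and conjugation is an order-reversing involution. Artstein-Avidan and Milman [3] proved that this property determines the Legendre transform up to affine changes. Related results hold for convex bodies [4] and for scalar convex functions on Banach spaces [5, 6].

For vector functions, conjugation was first developed in order complete ranges [7, 8]. A closed generating pointed cone in $\mathbb R^m$ gives an order complete space only when it is simplicial. Tan and Tinh [2] avoided this restriction by defining $f^*(A)$, for $A\in\mathcal L(\mathbb R^n,\mathbb R^m)$, as the set of minimal upper bounds of $\{A(x)-f(x)\}$. Tinh and Kim [1, Theorem 3.9] then proved, for every closed convex pointed cone with nonempty interior, that $f$ is closed and convex if and only if $f=f^{**}$. The conjugate is now set-valued, and it depends on $mn$ variables instead of $n$. We ask whether some other conjugation can do better. To our knowledge this has not been studied, and the results of [3-6] do not cover vector functions.

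Our first aim is to prove two sharp negative answers. A conjugation generated by vector-valued minorants, with convex conjugates, needs $mn$ dual variables to recover all closed convex functions, however large its value space is (Theorem 3.2). A single-valued conjugation exists only for simplicial cones, even if the number of dual variables and the dual ordering cone may be chosen freely, and even for finite supercoercive functions (Theorem 3.4).

Our second aim is a vector version of the theorem of [3]. For arbitrary cones of the above kind we describe the order isomorphisms and anti-isomorphisms between sufficiently rich classes of finite supercoercive convex functions (Theorem 4.3). These include the $C^{1,1}$ and the real-analytic classes. Such classes need not be lattices, and they contain neither the affine functions nor the one-point functions on which the scalar proof rests.

Section 2 collects notation and two lemmas on majorants. Section 3 contains the lower bound and the theorem on single-valued conjugations. Section 4 characterizes dualities and closes with an example.

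## 2 Preliminaries

Throughout, $m,n,k,l\ge1$, and $C\subseteq\mathbb R^m$, $K\subseteq\mathbb R^l$ are closed convex pointed cones with nonempty interior. Both induced orders are written $\preceq$. We fix $e\in\operatorname{int}C$ and $d\in\operatorname{int}K$.

Let $B$ be the compact convex set of linear functionals $\eta$ with $\eta\ge0$ on $C$ and $\eta(e)=1$. Let $E=E_C$ be its set of extreme points, and define $E_K$ in the same way. The set $E$ spans the dual of $\mathbb R^m$, and $y\preceq y'$ if and only if $\xi(y)\le\xi(y')$ for all $\xi\in E$. The cone $C$ is *simplicial* if it is generated by a basis, or equivalently if $E$ is linearly independent.

The epigraph of a vector function $f$ is
$$\operatorname{epi}f=\{(x,y):x\in\operatorname{dom}f,\ f(x)\preceq y\}.$$
The function is closed, or convex, if its epigraph is. We write $\eta f$ for $\eta\circ f$. A function on a convex set is convex if and only if every $\xi f$, $\xi\in E$, is convex. We call $f$ *finite* if $\operatorname{dom}f=\mathbb R^n$. Finite convex functions are locally Lipschitz.

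Let $\Phi_n$ be the set of convex $\varphi:\mathbb R^n\to\mathbb R$ with $\varphi(x)/|x|\to\infty$ as $|x|\to\infty$. The Legendre transform $\varphi\mapsto\varphi^*$ is an order-reversing involution of $\Phi_n$ [9, Theorem 12.2, Corollary 13.3.1].

**Definition 2.1** We denote by $\Gamma(n,C)$ the set of closed convex functions from nonempty subsets of $\mathbb R^n$ to $\mathbb R^m$, ordered by
$$f\le h\iff \operatorname{epi}h\subseteq\operatorname{epi}f .$$
The class $\Sigma(n,C)$ of *finite supercoercive* functions consists of the finite $f\in\Gamma(n,C)$ with $\varphi e\le f$ for some $\varphi\in\Phi_n$.

The function with empty domain is denoted by $+\infty$. The function with domain $\{x\}$ and value $y$ is denoted by $\delta_{x,y}$. A convex function on $\mathbb R^n$ that is bounded above is constant. Hence, for $f\in\Gamma(n,C)$ and affine $a:\mathbb R^n\to\mathbb R^m$,
$$f\le a\quad\Longrightarrow\quad f-a\text{ is constant}.\tag{1}$$

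Part (ii) of the next lemma is a classical property of extreme points (see [10, Section I.4]).

**Lemma 2.2** *Let $\psi:B\times\mathbb R^n\to\mathbb R$ be continuous and, on bounded sets, Lipschitz in the second variable uniformly in the first. Let $x_0\in\mathbb R^n$.*

(i) *There is $\varphi\in\Phi_n$ with $\varphi(x_0)=0$ and $\psi(\eta,x)\le\psi(\eta,x_0)+\varphi(x)$ for all $\eta$ and $x$.*

(ii) *If $\xi\in E$ and $\psi(\xi,x_0)<t$, there is $y\in\mathbb R^m$ with $\xi(y)<t$ and $\psi(\eta,x_0)\le\eta(y)$ for all $\eta\in B$.*

*Proof* (i) Let $L(r)$ be the least common Lipschitz constant of the functions $\psi(\eta,\cdot)$ on the closed ball of radius $r$ about $x_0$. It is nondecreasing in $r$, so we may take
$$\varphi(x)=\int_0^{|x-x_0|}(L(r)+r)\,dr .$$

(ii) The convex hull $G$ of the graph of $\psi(\cdot,x_0)$ is compact. Since $\xi$ is extreme, the only point of $G$ over $\xi$ is $(\xi,\psi(\xi,x_0))$. Thus some hyperplane strictly separates $(\xi,t)$ from $G$. It separates two points over $\xi$, so it is the graph of an affine function. This function majorizes $\psi(\cdot,x_0)$ and is less than $t$ at $\xi$. Since $\eta(e)=1$ on $B$, it has the form $\eta\mapsto\eta(y)$ there. □

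**Definition 2.3** A class $\mathcal F\subseteq\Gamma(n,C)$ is *ample* if it is stable under adding real multiples of $e$ and, for all $y\in\mathbb R^m$, $\varphi\in\Phi_n$ and $\varepsilon>0$, it contains a function $f$ with
$$y+\varphi e\le f\le y+(\varphi+\varepsilon)e .$$

**Remark 2.4** The classes $\Gamma(n,C)$ and $\Sigma(n,C)$ are ample. Azagra [11] proved that every convex function $\mathbb R^n\to\mathbb R$ is a uniform limit of real-analytic convex functions. So the real-analytic, the $C^\infty$ and the locally $C^{1,1}$ members of $\Sigma(n,C)$ also form ample classes.

**Lemma 2.5** *Let $\mathcal F$ be ample, and let $f_1,\dots,f_r\in\Gamma(n,C)$ be finite. They have a common upper bound in $\mathcal F$. If $f\in\Gamma(n,C)$ lies below every such upper bound, then $f$ is finite and*
$$\xi f\le\max_i\xi f_i,\qquad\forall\xi\in E .$$

*Proof* Let $\xi\in E$ and $t>\max_i\xi f_i(x_0)$. Lemma 2.2, applied to $\psi(\eta,x)=\max_i\eta f_i(x)$, gives an upper bound $y+\varphi e$ of the $f_i$ with $\xi(y)+\varphi(x_0)<t$. By ampleness there is a finite upper bound $h\in\mathcal F$ with $\xi h(x_0)<t$. Then $f\le h$, so $f$ is finite and $\xi f(x_0)<t$. □

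## 3 Optimality of the generalized Fenchel-Moreau theorem

As in abstract convex analysis [12], we describe a conjugation by its elementary minorants.

**Definition 3.1** A *conjugation scheme* for $\Gamma(n,C)$ with $k$ dual variables is a family
$$a_{z,w}\in\Gamma(n,C)\cup\{+\infty\},\qquad(z,w)\in\mathbb R^k\times\mathbb R^l,$$
such that, for every $f\in\Gamma(n,C)$, the set $f^\#=\{(z,w):a_{z,w}\le f\}$ has the following properties:

(C1) $f^\#$ is convex and $f^\#+(\{0\}\times K)\subseteq f^\#$;

(C2) $\operatorname{epi}f=\bigcap_{(z,w)\in f^\#}\operatorname{epi}a_{z,w}$.

Condition (C1) says that $f^\#$ is the epigraph of a convex set-valued map on $\mathbb R^k$, the conjugate of $f$. Condition (C2) says that $f$ equals its biconjugate. Each $a_{z,w}$ automatically equals its own biconjugate, so it has to be closed and convex if this equality is to characterize closed convex functions.

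The conjugation of [1, 2] is the scheme $a_{A,w}(x)=A(x)-w$, with $k=mn$ and $K=C$. Indeed, $f^\#=\operatorname{epi}f^*$ by [1, Lemma 2.6(iii)], and (C2) follows from [1, Theorem 3.9]. The next bound is therefore attained for every $C$.

**Theorem 3.2** *Every conjugation scheme for $\Gamma(n,C)$ has $k\ge mn$, whatever $l$ and $K$ are.*

*Proof* Let $A:\mathbb R^n\to\mathbb R^m$ be linear. By (C2), $A^\#$ is nonempty. Choose $(z_A,w_A)\in A^\#$ and write $a_A$ for the corresponding minorant. By (1), $a_A-A$ is constant.

Fix $\xi\in E$, $x\in\mathbb R^n$ and $t\in\mathbb R$. We claim that
$$\operatorname{co}\{z_A:\xi A(x)<t\}\cap\operatorname{co}\{z_A:\xi A(x)>t\}=\emptyset.\tag{2}$$
Suppose that $z=\sum\lambda_iz_{A_i}=\sum\mu_jz_{A'_j}$ are convex combinations with $\xi A_i(x)<t<\xi A'_j(x)$. Choose $w$ above both $\sum\lambda_iw_{A_i}$ and $\sum\mu_jw_{A'_j}$, and put $b=a_{z,w}$.

If $h\in\Gamma(n,C)$ lies above all the $a_{A_i}$, then $(z,w)\in h^\#$ by (C1), so $b\le h$. By Lemma 2.5, $b$ is finite and $\xi b\le\max_i\xi a_{A_i}$. Likewise $\xi b\le\max_j\xi a_{A'_j}$. Hence the real convex function $s\mapsto\xi b(sx)-ts$ tends to $-\infty$ both as $s\to+\infty$ and as $s\to-\infty$. This is impossible, which proves (2).

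Take linearly independent $\xi_1,\dots,\xi_m\in E$ and a basis $x_1,\dots,x_n$ of $\mathbb R^n$. Consider the $N^{mn}$ maps $A$ for which all the numbers $\xi_rA(x_s)$ lie in $\{1,\dots,N\}$. For each $r,s$ and each $t\in\{\frac32,\dots,N-\frac12\}$, (2) gives a hyperplane of $\mathbb R^k$ that strictly separates those $z_A$ with $\xi_rA(x_s)<t$ from those with $\xi_rA(x_s)>t$.

The $N^{mn}$ points $z_A$ thus lie in different open cells of an arrangement of at most $M=mn(N-1)$ hyperplanes. Such an arrangement has at most $\sum_{i\le k}\binom Mi\le(M+1)^k$ open cells. Therefore $N^{mn}\le(mnN)^k$ for all $N$, and $k\ge mn$. □

The theorem concerns minorants that are vector functions. It does not apply to conjugations with half-space-valued minorants, such as that of Hamel [13].

We turn to single-valuedness.

**Definition 3.3** Let $\mathcal F\subseteq\Gamma(n,C)$ and $\mathcal G\subseteq\Gamma(k,K)$. A map $T:\mathcal F\to\mathcal G$ is a *single-valued conjugation* if

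(S1) $f\le h\iff Th\le Tf$, for all $f,h\in\mathcal F$;

(S2) for each $g\in\mathcal G$, the set $\{f\in\mathcal F:Tf\le g\}$ is empty or has a least element, denoted by $Sg$.

A *duality* is a bijection that satisfies (S1).

The adjoint $S$ is the conjugation in the backward direction. Whenever $Sg$ is defined, we have $Tf\le g\iff Sg\le f$, which is the abstract form of the Fenchel-Young inequality. Condition (S1) gives the Fenchel-Moreau identity $STf=f$. A duality is a single-valued conjugation with $S=T^{-1}$.

**Theorem 3.4** *For every $n\ge1$ the following statements are equivalent.*

(i) *$C$ is simplicial.*

(ii) *For some $k$ and $K$ there is a single-valued conjugation from $\Gamma(n,C)$ to $\Gamma(k,K)$.*

(iii) *For some $k$ and $K$ there is a single-valued conjugation from some ample class $\mathcal F\subseteq\Gamma(n,C)$ to some class $\mathcal G$ of finite functions with $\Sigma(k,K)\subseteq\mathcal G\subseteq\Gamma(k,K)$.*

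*Proof* Assume (i). Then every nonempty set that is bounded above has a least upper bound, so the conjugate $f^*$ of [1] is single-valued and belongs to $\Gamma(mn,C)$. Both $f^*\le g$ and $g^*|_{\mathbb R^n}\le f$ mean that $A(x)\preceq f(x)+g(A)$ on $\operatorname{dom}f\times\operatorname{dom}g$. Together with $f^{**}=f$, this gives (ii). In the coordinates given by $E$, we have $\Sigma(n,C)=(\Phi_n)^m$. The coordinatewise Legendre transform is a duality of this class, which gives (iii).

Now let $T:\mathcal F\to\mathcal G$ be as in (ii) or (iii), and suppose that $C$ is not simplicial. We shall derive a contradiction.

*Step 1: test functions.* The set $E$ contains a basis $\xi_1,\dots,\xi_m$ and a further point, which lies outside their convex hull. By separation there is $v\in\mathbb R^m$ with
$$\xi_r(v)<0\quad(r=1,\dots,m),\qquad\max_{\eta\in B}\eta(v)=1 .$$
For $j\ge1$ choose $f_j,h_j\in\mathcal F$ with
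$$jv+|x|^2e\le f_j\le jv+(|x|^2+\tfrac14)e,$$
$$(2|x|^2+j-\tfrac34)e\le h_j\le(2|x|^2+j-\tfrac12)e .$$
Let $D$ be the closed unit ball of $\mathbb R^n$. Evaluating at $0$ for the first assertion, and using $v\preceq e$ for the others, we get
$$f_j\not\le h_j,\qquad f_i\le h_j\quad(i<j),\qquad f_j(x)\preceq h_j(x)\quad(x\notin D).\tag{3}$$

*Step 2: distinct dual points.* The domain of $Tf_j$ is not a singleton. This is clear in case (iii). In case (ii), suppose that it is $\{z\}$, and take affine minorants $b,b'$ of $f_j$ with different linear parts. Then $Tb$ and $Tb'$ have domain $\{z\}$, so both lie below some $\delta_{z,w}$. Hence $S\delta_{z,w}$ lies below $b$ and $b'$, contrary to (1).

By (3) and (S1), there is $z\in\operatorname{dom}Tf_j$ with $(z,Tf_j(z))\notin\operatorname{epi}Th_j$. Take another point $z'\in\operatorname{dom}Tf_j$ and put $z_\lambda=(1-\lambda)z+\lambda z'$. For small $\lambda>0$, the point
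$$\bigl(z_\lambda,\ (1-\lambda)Tf_j(z)+\lambda Tf_j(z')\bigr)$$
lies outside the closed set $\operatorname{epi}Th_j$. By convexity of $Tf_j$, so does $(z_\lambda,Tf_j(z_\lambda))$. We can therefore choose pairwise distinct points $z_1,z_2,\dots$ such that, with $w_j=Tf_j(z_j)$,
$$(z_j,w_j)\notin\operatorname{epi}Th_j.\tag{4}$$

*Step 3: choice of two indices.* Put
$$F_j=\{f\in\mathcal F:f\le f_j,\ (z_j,w_j)\in\operatorname{epi}Tf\}.$$
This set contains $f_j$ and consists of finite functions. It is directed downward. Indeed, for $f,f'\in F_j$ there is $g\in\mathcal G$ above $Tf$ and $Tf'$ with $g(z_j)=w_j$. In case (ii) take $g=\delta_{z_j,w_j}$, and in case (iii) take $g=w_j+\varphi d$ from Lemma 2.2(i). Then $Sg$ belongs to $F_j$ and lies below $f$ and $f'$.

It follows that $\gamma_{j,r}=\inf_{f\in F_j}\xi_rf$ is convex. So it is either identically $-\infty$, or real-valued and continuous. Let $R_j$ be the set of $r$ for which it is real-valued. Choose $i$ such that $R_j=R_i$ for infinitely many $j$. On $D$ we have $\gamma_{j,r}\le j\xi_r(v)+\frac54$, which tends to $-\infty$. Hence we can fix $j>i$ with
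$$\gamma_{j,r}\le\gamma_{i,r}\ \text{ on }D,\qquad r=1,\dots,m.\tag{5}$$

*Step 4: the contradiction.* There are $g,g'\in\mathcal G$ such that $Tf_i\le g$, $g(z_i)=w_i$ and, for every $q\in\mathcal G$,
$$q\le g'\iff q\le g\ \text{ and }\ (z_j,w_j)\in\operatorname{epi}q.\tag{6}$$
To see this, take an affine map $a$ with $a(z_i)=w_i$ and $a(z_j)=w_j$.

- In case (ii), let $g=\delta_{z_i,w_i}$, and let $g'$ be the restriction of $a$ to $[z_i,z_j]$.
- In case (iii), Lemma 2.2(i) gives $\varphi\in\Phi_k$ with $\varphi(z_i)=0$ and $Tf_i\le g:=a+\varphi d$. Let $\varphi'$ be the greatest convex function with $\varphi'\le\varphi$ and $\varphi'(z_j)\le0$, and put $g'=a+\varphi'd$. Since $\varphi'\ge\varphi-|\varphi(z_j)|$, both $g$ and $g'$ belong to $\Sigma(k,K)$. Applying the functionals in $E_K$ to $q-a$ gives (6).

Put $u=Sg$. Then $u\le f_i$ and $Tu\le g$, so $u\in F_i$. Let $f\in F_j$. If $h\in\mathcal F$ lies above $u$ and $f$, then $Th\le g'$ by (S1) and (6). Thus $u'=Sg'$ is defined and lies below every such $h$. Moreover $g'\le g$, so $u\le u'$. Lemma 2.5 now yields
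$$\xi u\le\xi u'\le\max\{\xi u,\xi f\},\qquad\forall\xi\in E,\ f\in F_j.\tag{7}$$

Take $\xi=\xi_r$ and pass to the infimum over $f\in F_j$. On $D$ we have $\gamma_{j,r}\le\gamma_{i,r}\le\xi_ru$ by (5), so $\xi_ru'=\xi_ru$ there. Since the $\xi_r$ form a basis, $u'=u$ on $D$. Hence $u'(x)\preceq f_i(x)\preceq h_j(x)$ for $x\in D$.

For $x\notin D$, (3) and (7) with $f=f_j$ also give $u'(x)\preceq h_j(x)$. So $u'\le h_j$, and therefore $Th_j\le Tu'\le g'$. By (6) this contradicts (4). □

**Corollary 3.5** *A single-valued conjugation $T:\Gamma(n,C)\to\Gamma(k,K)$ has $k\ge mn$. A duality between these classes exists if and only if $m=l=1$ and $k=n$.*

*Proof* Put $a_{z,w}=S\delta_{z,w}$ when this is defined, and $a_{z,w}=+\infty$ otherwise. Then $f^\#=\operatorname{epi}Tf$, so (C1) holds. A point $(x,y)$ belongs to the intersection in (C2) exactly when $f^\#\subseteq\delta_{x,y}^\#$. By (S1) this means $f\le\delta_{x,y}$, so (C2) holds. Theorem 3.2 gives $k\ge mn$.

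For a duality we also have $n\ge lk$, which forces $m=l=1$ and $k=n$. In that case the Legendre transform provides a duality. □

## 4 Characterization of dualities of convex vector functions

By Corollary 3.5, the full class has no duality when $m\ge2$, even for $C=\mathbb R^m_+$. The class $\Sigma(n,\mathbb R^m_+)$ does have one, so we now study finite supercoercive functions. In this section $\mathcal F\subseteq\Sigma(n,C)$ and $\mathcal G\subseteq\Sigma(k,K)$ are ample.

For $\xi\in E$, $x,p\in\mathbb R^n$ and $t,s\in\mathbb R$, put
$$P(\xi,x,t)=\{f\in\mathcal F:\xi f(x)\le t\},\qquad H(\xi,p,s)=\{f\in\mathcal F:(\xi f)^*(p)\le s\}.$$
We shall recover these sets from the order alone. The idea of detecting points and hyperplanes by a chain condition, and then applying the fundamental theorem of affine geometry, comes from [3]. The closure operation below is modelled on the Scott closure [14].

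**Definition 4.1** Let $X$ be a partially ordered set. A subset $J$ is *saturated* if, whenever a nondecreasing sequence in $J$ has an upper bound in $X$, the set $J$ contains every element that lies below all upper bounds of the sequence.

For a nonempty upward directed set $I\subseteq X$, let $\langle I\rangle$ be the smallest saturated set containing $I$. We call the sets $\langle I\rangle$ *ideals*. An ideal $J\ne X$ is *primary* if the ideals containing it form a chain. A *primary filter* is a primary ideal for the reversed order.

Constant sequences show that a saturated set contains everything below each of its elements.

**Lemma 4.2** *The primary ideals of $\mathcal F$ are exactly the sets $P(\xi,x,t)$, and the primary filters are exactly the sets $H(\xi,p,s)$. Moreover,*
$$P(\xi,x,t)\subseteq P(\xi',x',t')\iff\xi=\xi',\ x=x',\ t\le t',\tag{8}$$
*and the same holds for the sets $H$.*

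*Proof* We treat both assertions at once. For $f\in\Sigma(n,C)$ define a function $[f]$ on $B\times\mathbb R^n$ as follows.

- In the first case, $[f](\eta,x)=\eta f(x)$, and $\mathcal F$ has its given order.
- In the second case, $[f](\eta,x)=(\eta f)^*(x)$, and $\mathcal F$ has the reversed order.

In both cases the order is the pointwise order of the functions $[f]$. Within this proof, $P(\xi,x,t)$ means $\{f\in\mathcal F:[f](\xi,x)\le t\}$. We use four facts.

(a) *Each $[f]$ satisfies the hypotheses of Lemma 2.2 and is bounded below by a member of $\Phi_n$.* This is clear in the first case. For the second, Lemma 2.2(i) allows us to write $\varphi_0e\le f\le\varphi_1e$ with $\varphi_0,\varphi_1\in\Phi_n$. Then $[f]\ge\varphi_1^*$. For $x$ in a bounded set, the supremum defining $(\eta f)^*(x)$ may be restricted to a compact set independent of $\eta$. This gives the required regularity.

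(b) *For all $y,\varphi$ and $\varepsilon>0$, some $f\in\mathcal F$ satisfies $0\le[f](\eta,x)-\eta(y)-\varphi(x)\le\varepsilon$ everywhere. The family $\{[f]:f\in\mathcal F\}$ is stable under adding constants.* This is ampleness, applied in the second case to $-y$ and $\varphi^*-\varepsilon$.

(c) *If $(f_j)$ is nondecreasing and bounded above in $\mathcal F$, then $\sup_j[f_j]=[f_\infty]$ for some $f_\infty\in\Sigma(n,C)$.* Take for $f_\infty$ the pointwise limit of the $f_j$.

(d) *Let $I$ be upward directed, let $\gamma=\sup_{f\in I}[f]$, and let $\eta=\sum\lambda_r\xi_r$ be a convex combination with $\lambda_r>0$ and $\xi_r\in E$. If $\gamma(\eta,\cdot)$ is finite somewhere, then so is each $\gamma(\xi_r,\cdot)$.* In the first case, directedness gives $\gamma(\eta,\cdot)=\sum\lambda_r\gamma(\xi_r,\cdot)$. In the second case, put $\mu_\eta=\inf_{f\in I}\eta f$. Then $\gamma(\eta,\cdot)=\mu_\eta^*$, and directedness gives $\mu_\eta=\sum\lambda_r\mu_{\xi_r}$. If $\mu_\eta$ has an affine minorant, then each $\mu_{\xi_r}$ is real-valued and convex, so it has one too.

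*Step 1: each $P(\xi,x,t)$ is an ideal.* Let $(f_j)$ be a nondecreasing sequence in $P(\xi,x,t)$ that is bounded above. By (a), (b), (c) and Lemma 2.2, for each $t'>t$ it has an upper bound $h\in\mathcal F$ with $[h](\xi,x)<t'$. Hence $P(\xi,x,t)$ is saturated.

The set $I=\{f\in\mathcal F:[f](\xi,x)<t\}$ is nonempty and upward directed, by (b) and Lemma 2.2. For $f\in P(\xi,x,t)$, the sequence $[f]-1/j$ shows that $f\in\langle I\rangle$. So $P(\xi,x,t)=\langle I\rangle$.

The values of $\eta(y)+\varphi(x)$ at two distinct points of $E\times\mathbb R^n$ can be prescribed arbitrarily. Together with (b), this gives (8) and shows that $P(\xi,x,t)\ne\mathcal F$.

*Step 2: a criterion for membership in an ideal.* Let $I$ be nonempty and upward directed, and let $\gamma=\sup_{h\in I}[h]$. Suppose that $f\in\mathcal F$, $y\in\mathbb R^m$, $\varphi\in\Phi_n$ and $\varepsilon>0$ satisfy
$$[f](\eta,x)\le\eta(y)+\varphi(x)\le\gamma(\eta,x)-\varepsilon\quad\text{on }B\times\mathbb R^n.$$
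We show that $f\in\langle I\rangle$.

Fix $h_0\in I$ and $\theta\in\Phi_n$ with $[h_0]\ge\theta$. Let $\varphi_j$ be the greatest convex minorant of $\min\{\varphi,\frac12\theta+j\}$. Its conjugate is $\max\{\varphi^*,(\frac12\theta)^*-j\}$, so $\varphi_j\in\Phi_n$. Each affine minorant of $\varphi$ lies below $\frac12\theta+j$ for large $j$, so $\varphi_j$ increases pointwise to $\varphi$.

Choose $0<\varepsilon_1<\varepsilon_2<\dots<\varepsilon$. By (b) there are $u_j\in\mathcal F$ with
$$\varepsilon_j\le[u_j](\eta,x)-\eta(y)-\varphi_j(x)\le\varepsilon_{j+1}.$$
The sequence $(u_j)$ is nondecreasing, it is bounded above in $\mathcal F$, and $\sup_j[u_j]\ge[f]$. It therefore suffices to show that each $u_j$ belongs to $\langle I\rangle$.

Since $[u_j]\le\frac12\theta+\text{const}$, there is $R$ such that $[u_j]\le[h_0]$ for $|x|\ge R$. On the compact set $B\times\{|x|\le R\}$ we have $[u_j]<\gamma$. By compactness and directedness, some $h\in I$ above $h_0$ satisfies $[u_j]\le[h]$ on this set, and hence everywhere. Thus $u_j\in\langle I\rangle$.

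*Step 3: classification.* With $I$ and $\gamma$ as in Step 2, put
$$Z=\{(\xi,x)\in E\times\mathbb R^n:\gamma(\xi,x)<\infty\}.$$
By Step 1, $\langle I\rangle\subseteq P(\xi,x,\gamma(\xi,x))$ for every $(\xi,x)\in Z$. There are three cases.

- If $Z$ is empty, then $\gamma\equiv\infty$ by (d). Lemma 2.2 and Step 2 give $\langle I\rangle=\mathcal F$.
- If $Z=\{(\xi,x)\}$, then by (d) the function $\gamma$ is infinite at every other point of $B\times\mathbb R^n$. Put $t=\gamma(\xi,x)$. By Lemma 2.2 and Step 2, $\langle I\rangle$ contains every $f$ with $[f](\xi,x)<t$. By Step 1, $\langle I\rangle=P(\xi,x,t)$.
- If $Z$ has at least two points, then by (8) the set $\langle I\rangle$ lies in two incomparable ideals, so it is not primary.

Thus every primary ideal has the stated form. Conversely, if $\langle I\rangle\supseteq P(\xi,x,t)$, then $Z\subseteq\{(\xi,x)\}$ by (8). So $\langle I\rangle$ is $\mathcal F$ or some $P(\xi,x,t')$, and these sets form a chain. □

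**Theorem 4.3** *Let $T:\mathcal F\to\mathcal G$ be a duality between ample classes $\mathcal F\subseteq\Sigma(n,C)$ and $\mathcal G\subseteq\Sigma(k,K)$. Then $k=n$. Moreover, there are a bijection $\sigma:E_C\to E_K$, numbers $\alpha_\xi>0$, affine bijections $\tau_\xi$ of $\mathbb R^n$ and real affine functions $\ell_\xi$ such that*
$$\sigma(\xi)\bigl(Tf(z)\bigr)=\alpha_\xi\,(\xi f)^*(\tau_\xi z)+\ell_\xi(z),\qquad\forall f\in\mathcal F,\ \xi\in E_C,\ z\in\mathbb R^n.\tag{9}$$
*If $T$ is instead an order isomorphism, the same holds with $\xi f$ in place of $(\xi f)^*$.*

*Proof* Call a primary ideal $P$ and a primary filter $H$ *apart* if some primary ideal $P'\supsetneq P$ is disjoint from some primary filter $H'\supsetneq H$. We claim that
$$P(\xi,x,t)\text{ and }H(\xi',p,s)\text{ are apart}\iff\xi=\xi'\text{ and }t+s<\langle p,x\rangle.\tag{10}$$
The implication from right to left follows from the Fenchel-Young inequality.

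For the converse, suppose that the right side fails, and let $t'>t$ and $s'>s$. By (8) and ampleness, it suffices to find $u=y+\varphi e$ with $\xi u(x)<t'$ and $(\xi'u)^*(p)<s'$. If $\xi\ne\xi'$, fix $\varphi$ and take $-\xi(y)$ and $\xi'(y)$ large. If $\xi=\xi'$ and $t+s\ge\langle p,x\rangle$, take $y=0$ and $\varphi=|\cdot-x|^2+\langle p,\cdot\rangle-s$. This proves (10).

The map $T$ exchanges primary ideals and primary filters, and it preserves inclusion and apartness. By (10), two of these sets are joined by a path of apart pairs exactly when they have the same first index. This gives a bijection $\sigma:E_C\to E_K$ and, for each fixed $\xi$, bijections $\Lambda,\Theta:\mathbb R^{k+1}\to\mathbb R^{n+1}$ with
$$T^{-1}P(\sigma(\xi),z,w)=H(\xi,\Lambda(z,w)),\qquad T^{-1}H(\sigma(\xi),q,r)=P(\xi,\Theta(q,r)).$$
If $\Lambda(z,w)=(p,s)$ and $\Theta(q,r)=(x,t)$, then (10) gives
$$w\ge\langle q,z\rangle-r\iff s\ge\langle x,p\rangle-t .$$
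So $\Lambda$ induces a bijection between the epigraphs of real affine functions in the two spaces. By (8), it maps each vertical line increasingly onto a vertical line. Hence it induces a bijection between the nonvertical hyperplanes.

A nonvertical line is the intersection of the nonvertical hyperplanes through any two of its points. Therefore $\Lambda$ and $\Lambda^{-1}$ map lines onto lines. They then preserve affine subspaces, so $k=n$. Since $n+1\ge2$, the fundamental theorem of affine geometry shows that $\Lambda$ is affine. It preserves the upward vertical direction, so
$$\Lambda(z,w)=\Bigl(\tau_\xi z,\ \frac{w-\ell_\xi(z)}{\alpha_\xi}\Bigr)$$
with $\alpha_\xi,\tau_\xi,\ell_\xi$ as in the statement. By the definition of $\Lambda$,
$$\sigma(\xi)(Tf(z))\le w\iff\alpha_\xi(\xi f)^*(\tau_\xi z)+\ell_\xi(z)\le w$$
for every $w$, which is (9).

For an order isomorphism, ideals correspond to ideals and filters to filters. The same argument applies with $\Lambda$ defined by $T^{-1}P(\sigma(\xi),z,w)=P(\xi,\Lambda(z,w))$. □

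For $m=l=1$, (9) is the formula of Artstein-Avidan and Milman. For non-simplicial cones, it conflicts with the linear relations among the extreme functionals.

**Corollary 4.4** *Suppose that the ample classes $\mathcal F$ and $\mathcal G$ contain the functions $|\cdot|^2c$ for all $c$ in $\operatorname{int}C$ and $\operatorname{int}K$, respectively. If there is a duality $T:\mathcal F\to\mathcal G$, then $C$ and $K$ are simplicial, $l=m$ and $k=n$.*

*In particular, $\Sigma(n,C)$ has a duality onto itself if and only if $C$ is simplicial, and its dualities are then exactly the maps (9).*

*Proof* For $f=|\cdot|^2c$ we have $(\xi f)^*(p)=|p|^2/(4\xi(c))$. Fix $z\ne0$. By (9),
$$\sigma(\xi)\bigl(Tf(z)+Tf(-z)-2Tf(0)\bigr)=\frac{\beta_\xi}{\xi(c)},\qquad\beta_\xi=\tfrac12\alpha_\xi|\tau_\xi z-\tau_\xi0|^2>0.$$
Suppose that $\sum_r\rho_r\sigma(\xi_r)=0$ for finitely many distinct $\xi_r\in E_C$. Then the polynomial $\sum_r\rho_r\beta_{\xi_r}\prod_{s\ne r}\xi_s$ vanishes on $\operatorname{int}C$, and so it vanishes everywhere. The $\xi_r$ have distinct kernels. Evaluating at a point where only $\xi_r$ vanishes gives $\rho_r=0$.

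Thus $E_K$ is linearly independent and $K$ is simplicial. The same argument for $T^{-1}$ shows that $C$ is simplicial, and the bijection $\sigma$ gives $l=m$. Finally, when $K=C$ is simplicial, every map (9) is a duality of $\Sigma(n,C)=(\Phi_n)^m$. □

The first assertion applies in particular to the smooth classes of Remark 2.4. For order isomorphisms, the linear relations instead tie the maps $\tau_\xi$ together.

**Corollary 4.5** *Suppose that $C$ is not a direct sum of two nonzero cones. Then every order isomorphism $T:\Sigma(n,C)\to\Sigma(k,K)$ has the form*
$$Tf(z)=Uf(\tau z)+a(z),$$
*where $U$ is a linear isomorphism with $U(C)=K$, $\tau$ is an affine bijection and $a$ is affine.*

*Proof* Fix $f_0\in\Sigma(n,C)$ and put $U(y)=T(f_0+y)(0)-Tf_0(0)$. By Theorem 4.3, $\sigma(\xi)\circ U=\alpha_\xi\xi$. So $U$ is linear and injective, and $m\le l$. By symmetry $l=m$, and then $U(C)=K$. We obtain
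$$\xi\bigl(U^{-1}Tf(z)\bigr)=\xi f(\tau_\xi z)+\ell_\xi(z)/\alpha_\xi .\tag{11}$$

Fix $z$ and partition $E_C$ according to the value of $\tau_\xi z$. Suppose that $\zeta_1+\dots+\zeta_r=0$, where $\zeta_i$ lies in the span of the part with value $x_i$, and the $x_i$ are distinct. By (11), $\sum_i\zeta_if(x_i)$ does not depend on $f$.

For any smooth compactly supported $b:\mathbb R^n\to\mathbb R^m$, the function $\lambda|\cdot|^2e+b$ belongs to $\Sigma(n,C)$ for large $\lambda$, by the second-order characterization [1, Corollary 4.7]. Hence $\sum_i\zeta_ib(x_i)=0$ for all such $b$, and every $\zeta_i$ is zero.

The spans of the parts therefore form a direct sum. This decomposes the dual cone, and hence $C$, so there is only one part. Thus $\tau_\xi=\tau$ is independent of $\xi$. By (11), $Tf-U\circ f\circ\tau$ is an affine map independent of $f$. □

**Example 4.6** Let $C$ be the cone of positive semidefinite real symmetric matrices of a fixed order at least $2$, and let $e$ be the identity matrix. This cone is not simplicial. Nevertheless, each of the maps
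$$y+\varphi e\longmapsto-y+\varphi^*e\quad(\varphi\in\Phi_n),\qquad\qquad\tfrac12|\cdot|^2c\longmapsto\tfrac12|\cdot|^2c^{-1}\quad(c\in\operatorname{int}C)$$
is an order-reversing involution of the class on which it is defined. The first acts as the Legendre transform on every $\xi f$. The second reverses order because matrix inversion does; see [15] for such maps on symmetric cones.

The first class is ample but does not contain all the functions $|\cdot|^2c$. The second contains them all but is not ample. So neither hypothesis of Corollary 4.4 can be omitted. By the same corollary, no ample subclass of $\Sigma(n,C)$ that contains both classes has an order-reversing involution.
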